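# A Short Proof of Liu's Approximation Bounds for the 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu approximated the $n$-item 0-1 knapsack problem with positive integer data to relative error $\epsilon$ in a scaled profit space of size at most $2c/\epsilon^{1+\delta}$. Here $c>8$ is a constant, $b>c$ is the capacity and $\delta=\log(b/c)/\log(b/8)$. We prove this theorem, with its original parameters, by summing one inequality over the items. The same inequality shows that Liu's three-way partition of the items can be dropped. For $\epsilon\le\frac12$, a single profit threshold gives the same accuracy in a scaled profit space of size at most $2M$, where $M=\frac{8b}{\epsilon(\epsilon b+8)}\le c/\epsilon^{1+\delta}$. With unit-cost arithmetic, the resulting algorithm takes time $O(n\log\frac1\epsilon+M^2)$ and space $O(n+M)$, which imply Liu's time and space bounds.

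**Key Words.** Knapsack problem, fully polynomial approximation scheme, profit scaling.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items with positive integer profits $p_j$ and weights $w_j$. Write $p(S)$ and $w(S)$ for the totals over a set $S$, and call $S$ *feasible* if $w(S)\le b$. The 0-1 knapsack problem (KP) asks for

$$P^\star=\max\{p(S): S\subseteq N,\ w(S)\le b\}. \tag{1}$$

Fully polynomial approximation schemes for KP go back to Ibarra and Kim [7] and Babat [1]. In the scheme of [7], items of high profit are tabulated by dynamic programming, with profits measured in a unit $K$, and the remaining capacity is filled greedily. Lawler [10] obtained scaled profit space $P^\star/K=O(1/\epsilon^2)$, time $O(n\log\frac1\epsilon+1/\epsilon^4)$ and space $O(n+1/\epsilon^3)$. For a constant $c>8$ and $b>c$, Liu [11] replaced the three exponents $2,4,3$ by $1+\delta$, $2+2\delta$, $2+\delta$. That proof sorts the items into three kinds, derives nonlinear equations for the thresholds between them, and optimizes. For time and space it refers to [10].

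Later schemes are faster but need more machinery. Kellerer and Pferschy [9] reached time $O(n\log\frac1\epsilon+\epsilon^{-3}\log^2\frac1\epsilon)$ and space $O(n+\epsilon^{-2})$ by refining the dynamic program. Chan [3] and Jin [8] lowered the time exponent with matrix searching and number theory. Chen, Lian, Mao and Zhang [4] and Mao [13] reached $\tilde O(n+\epsilon^{-2})$, and [5] reduces the approximation of KP to $(\min,+)$-convolution. Our aim is a short proof of the bounds of [11], and we use none of these results.

The idea is that an item can pay for its own rounding error, out of its profit or out of its weight. Errors of order $\epsilon p_j+\epsilon P^\star w_j/b$ add up to $O(\epsilon P^\star)$ on any feasible set. A tabulated item can therefore afford a unit of order $\epsilon^2P^\star$, because its profit is high. It can also afford a unit of order $\epsilon P^\star/b$, because its weight is at least 1. Liu's unit turns out to be a weighted geometric mean of these two, so their sum is a better unit. With this choice there is nothing to optimize, and no third kind of item is needed.

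Section 2 proves the error bound. Section 3 deduces Liu's theorem and gives the simpler algorithm. Section 4 proves the time and space bounds from classical devices, quoting only linear-time selection.

## 2 Preparation

Fix a number $P_0>0$ with $P_0\le P^\star\le 2P_0$. Section 4 shows how to find one.

For $G\subseteq N$, order $G$ by non-increasing density $p_j/w_j$, breaking ties by index. Let $\phi_G(r)$ be the profit of the longest initial segment of weight at most $r$. The first lemma is the classical greedy bound.

**Lemma 1** *If all profits in $G$ are at most $T$, then $p(S)\le\phi_G(r)+T$ for every $S\subseteq G$ with $w(S)\le r$.*

**Proof:** This is clear if the segment is all of $G$. Otherwise let $H$ be the segment together with the next item, and let $\rho$ be the density of that item. Then $H$ contains every item of $G$ with $p_j-\rho w_j>0$ and none with $p_j-\rho w_j<0$. Hence $p(S)-\rho w(S)\le p(H)-\rho w(H)$. Since $w(S)\le r<w(H)$, we get $p(S)\le p(H)\le\phi_G(r)+T$. ∎

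Choose a unit $K>0$, a set $L\subseteq N$ of items to tabulate, and integer scaled profits $q_j$ for $j\in L$. A *list* is a collection of pairs $(Q,A)$ with two properties:

- each pair equals $(q(S),w(S))$ for some feasible $S\subseteq L$;
- for each feasible $S\subseteq L$, some pair has $Q\ge q(S)$ and $A\le w(S)$.

The undominated pairs used in [11] form a list. Given a list, put $\phi=\phi_{N\setminus L}$ and

$$P=\max_{(Q,A)}\ \bigl(KQ+\phi(b-A)\bigr). \tag{2}$$

Let $X$ consist of the subset of $L$ and the greedy segment that attain this maximum. The set $X$ is feasible.

**Lemma 2** *Let $\epsilon>0$, and suppose that*

$$p_j\le \tfrac{\epsilon}{2}P_0\qquad\text{for } j\notin L, \tag{3}$$

$$\left(1-\tfrac\epsilon2\right)p_j\ \le\ Kq_j\ \le\ p_j+\epsilon P_0\,\frac{w_j}{b}\qquad\text{for } j\in L. \tag{4}$$

*Then $|P-P^\star|\le\epsilon P^\star$ and $p(X)\ge(1-2\epsilon)P^\star$.*

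**Proof:** Summing the right side of (4) over $X\cap L$ gives $P\le p(X)+\epsilon P_0\le(1+\epsilon)P^\star$.

Next let $J$ be an optimal set, and take a pair with $Q\ge q(J\cap L)$ and $A\le w(J\cap L)$. Then $w(J\setminus L)\le b-A$. By the left side of (4), together with (3) and Lemma 1,

$$P\ge\left(1-\tfrac\epsilon2\right)p(J\cap L)+p(J\setminus L)-\tfrac\epsilon2P_0\ge(1-\epsilon)P^\star .$$

Finally, $p(X)\ge P-\epsilon P_0\ge(1-2\epsilon)P^\star$. ∎

The same proof applies if the greedy method goes on after the first item that does not fit, since this can only increase $\phi$.

## 3 Algorithm

We begin with the scheme of [11], whose unit we denote by $K_c$. For $8<c<b$ and $\epsilon>0$, its parameters are

$$\alpha=\frac{\log(b/c)}{\log(c/8)},\quad \delta=\frac{\alpha}{1+\alpha},\quad K_c=\frac{P_0\epsilon^{1+\delta}}{c},\quad D=\frac{\epsilon^{1-\delta/\alpha}P_0}{2(b/c)^{1/\alpha}},\quad W=\Bigl(\frac{\epsilon^\delta b}{c}\Bigr)^{1/\alpha}. \tag{5}$$

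Item $j$ is *heavy* if $p_j>Dw_j^{1/\alpha}$, and then $q_j=\lfloor p_j/K_c\rfloor$. It is *large* if it is not heavy and $w_j>W^\alpha$, and then $q_j=\lfloor p_j/K_c\rfloor+1$. The heavy and large items form $L$.

Since $(b/c)^{1/\alpha}=c/8$ and $\delta/\alpha=1-\delta$, we have $D=4\epsilon^\delta P_0/c$ and $W=c\epsilon^{1-\delta}/8$. Thus

$$DW=\frac{\epsilon}{2}P_0,\qquad K_c=\frac{\epsilon}{4}D,\qquad K_c=\epsilon P_0\,\frac{W^\alpha}{b}.$$

Each identity settles one kind of item.

- An item outside $L$ has $p_j\le Dw_j^{1/\alpha}\le DW$, which is (3).
- A heavy item has $p_j>D$, so it is rounded down by less than $K_c<\epsilon p_j/4$.
- A large item has $w_j>W^\alpha$, so it is rounded up by at most $K_c<\epsilon P_0w_j/b$.

So (4) holds as well, and Lemma 2 proves the theorem of [11].

**Theorem 1 (Liu)** *Let $c>8$, $b>c$ and $\epsilon>0$. With the parameters (5) and the heavy and large items scaled as above, the value $P$ in (2) satisfies $|P-P^\star|\le\epsilon P^\star$, and $P^\star/K_c\le 2P_0/K_c=2c/\epsilon^{1+\delta}$.*

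Lemma 2 also allows a simpler choice. From now on let $0<\epsilon\le\frac12$, and set

$$L=\Bigl\{j: p_j>\frac\epsilon2P_0\Bigr\},\qquad K=\epsilon P_0\Bigl(\frac\epsilon8+\frac1b\Bigr),\qquad M=\frac{P_0}{K}=\frac{8b}{\epsilon(\epsilon b+8)} .$$

Then (3) holds, and $1\le M\le 8/\epsilon^2$. Because $w_j\ge1$,

$$K\le\frac\epsilon4\,p_j+\epsilon P_0\,\frac{w_j}{b}\qquad\text{for } j\in L. \tag{6}$$

To keep the number of distinct scaled profits small, we take them from the sequence

$$v_0=0,\qquad v_{i+1}=\bigl\lfloor(1+\tfrac\epsilon4)v_i\bigr\rfloor+1 .$$

Let $q_j$ be the first term with $Kq_j\ge(1-\frac\epsilon2)p_j$. The preceding term fails this inequality, so

$$Kq_j\le\left(1+\tfrac\epsilon4\right)\left(1-\tfrac\epsilon2\right)p_j+K\le\left(1-\tfrac\epsilon4\right)p_j+K .$$

By (6) this gives (4), and Lemma 2 applies.

It remains to compare the two units. By (5), $1-\delta=\log(c/8)/\log(b/8)$, that is, $c=8^\delta b^{1-\delta}$. A weighted geometric mean of two positive numbers is at most their sum, so

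$$K_c=\epsilon P_0\Bigl(\frac\epsilon8\Bigr)^{\delta}\Bigl(\frac1b\Bigr)^{1-\delta}\le K. \tag{7}$$

Hence $M\le c/\epsilon^{1+\delta}$ for every $c$ with $8<c<b$. Table 1 gives some values.

| $b=$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|
| $P_0/K_c$ with $c=16$ | 45.2 | 82.6 | 102.3 | 114.1 |
| $M=P_0/K$ | 8.9 | 44.4 | 74.1 | 79.4 |

Table 1: The two scalings at $\epsilon=0.01$, in thousands.

## 4 Remarks

We now bound the cost of the simpler algorithm. Arithmetic operations, comparisons and floors have unit cost, and space is counted in stored numbers. We delete the items with $w_j>b$ and assume that some item remains. We use the fact that the $k$-th smallest of $m$ keys can be found in $O(m)$ time and space [2].

*Greedy values.* One value $\phi_G(r)$ takes $O(|G|)$ time. Split $G$ at its median density. If the denser half fits, take it and continue in the other half with the remaining capacity. Otherwise continue in the denser half. By Lemma 1, this lets us compute $P_0=\max\{\phi_N(b),\max_jp_j\}$ in $O(n)$ time.

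Given $t$ capacities, sort them and treat the middle one first. This cuts $G$, in place, into a segment and a remainder. Recurse on the segment with the smaller capacities, and on the remainder with the larger ones reduced by the weight of the segment. Calls at the same depth have disjoint item sets, so all $t$ values take time $O((n+t)\log 2t)$ and space $O(n+t)$.

*Discarding items.* Summing (4) and (6) over a feasible $S\subseteq L$ gives

$$q(S)\le3M,\qquad |S|\le2\epsilon M .$$

Among the items with $q_j=v$, keep only the $\lfloor\min\{2\epsilon M,3M/v\}\rfloor$ lightest, or all of them if there are fewer. Every feasible $S\subseteq L$ can be exchanged for a set of kept items with the same scaled profit and no more weight.

Let $h=\lceil4/\epsilon\rceil$. Since $v_h\ge h$ and $v_{i+1}\ge(1+\frac\epsilon4)v_i$, the number of kept items is at most

$$h\cdot2\epsilon M+\frac{3M}{h}\sum_{k\ge0}\left(1+\tfrac\epsilon4\right)^{-k}\le 9M+4M .$$

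Each $q_j$ is found by binary search among the terms $v_i\le3M$, and one selection for each value $v$ finds the kept items. This takes time $O(M+n\log 2M)$.

*The table.* For $0\le Q\le3M$, let $A(Q)$ be the least weight of a set of kept items with scaled profit $Q$. Start from $A(0)=0$ and $A(Q)=\infty$ for $Q>0$. For each kept item $j$, update

$$A(Q)\leftarrow\min\{A(Q),\,A(Q-q_j)+w_j\}$$

for all $Q\ge q_j$ in decreasing order. This takes time $O(M^2)$ and space $O(M)$. The pairs $(Q,A(Q))$ with $A(Q)\le b$ form a list, so $O(M)$ greedy values give $P$.

*The solution.* To recover a lightest subset of $m$ items with scaled profit $Q$, halve the items and compute the table of each half up to $Q$. Choose the split $Q=Q'+Q''$ of least total weight, erase the tables, and recurse on the two halves. Stop at a single item or a zero target. At depth $d$, each call has at most $\lceil m/2^d\rceil$ items and the targets sum to at most $Q$. Summing over $d$ gives time $O(mQ)=O(M^2)$, and the space is $O(M)$.

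Since $\log 2M=O(\log\frac1\epsilon)$, these four steps and (7) prove the following.

**Theorem 2** *Let $0<\epsilon\le\frac12$ and $M=\frac{8b}{\epsilon(\epsilon b+8)}$. With unit-cost arithmetic, the algorithm finds a value $P$ with $|P-P^\star|\le\epsilon P^\star$ and a feasible set of profit at least $(1-2\epsilon)P^\star$. It uses scaled profit space $P^\star/K\le2M$, time $O(n\log\frac1\epsilon+M^2)$ and space $O(n+M)$. In particular, for a constant $c>8$, any $b>c$ and $\delta$ as in (5), it has $P^\star/K\le2c/\epsilon^{1+\delta}$, time $O(n\log\frac1\epsilon+1/\epsilon^{2+2\delta})$ and space $O(n+1/\epsilon^{1+\delta})$.*

Running the algorithm with $\epsilon/2$ gives a set of profit at least $(1-\epsilon)P^\star$ and multiplies $M$ by at most 4. The space bound improves on the $O(n+1/\epsilon^{2+\delta})$ of [11].

Liu's unit and partition also satisfy (3) and (6). If their scaled profits are taken from the sequence $v_i$, the analysis above applies to them with $M=c/\epsilon^{1+\delta}$.

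Identity (7) also explains the exponent $\delta$. When $b\ge8/\epsilon$, it gives $c/\epsilon^{1+\delta}\ge8/\epsilon^2$, so in this range $1/\epsilon^{1+\delta}$ is below $1/\epsilon^2$ by at most the constant factor $c/8$. When $b<8/\epsilon$, the saving needs only the fact that every weight is at least 1.

## 5 Acknowledgments

The combination of a table with a greedy fill is due to Ibarra and Kim [7]. Controlling some rounding errors through the weights is Liu's idea [11], which (4) turns into a condition on each item. Median splitting, coarser rounding of higher profits and the discarding of items go back to Lawler [10]. The sequence $v_i$ and the count of kept items are a variant of the arithmetic and geometric rounding of Mastrolilli and Hutter [14]. The recovery of a solution by halving follows Hirschberg [6], Magazine and Oguz [12] and Pferschy [15]. The contribution of this note is the proof through (4), the choice of $K$, and the comparison (7) that makes the three-way partition unnecessary.
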